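# A Short Proof of the Zhang–Simeone Latency-Communication Trade-Off for Map-Shuffle-Reduce Systems with Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a matrix product is computed by the fastest $q$ out of $K$ servers, coded storage can both protect against stragglers and reduce the traffic among the servers. Zhang and Simeone derived an achievable communication load for this problem by concatenating a Maximum Distance Separable (MDS) code with a repetition code and tracking the copies of each row that survive. This paper gives a shorter proof of their result for all admissible parameters, under the same conventions of a large field and suitably divisible matrix dimensions. The matrix is stored as an alternating multilinear map, so that a change of basis turns any $q$ servers into a system without stragglers. The Zhang–Simeone load is then an average of straggler-free loads. For rational storage fractions, the argument also yields a closed-form achievable load that does not depend on $K$, is never larger than theirs, and can be strictly smaller.

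## I. Introduction

Suppose that $K$ servers must compute $\mathbf Y=\mathbf{AX}$, where every server knows $\mathbf X$ but has room for only a fraction $\mu$ of $\mathbf A$. In a *map-shuffle-reduce* implementation [2], [3], each server first multiplies its stored rows by $\mathbf X$ to obtain its Intermediate Values (IVs). The first $q$ servers to finish then exchange multicast messages, and each of them decodes a share of the columns of $\mathbf Y$. The choice of $q$ fixes the latency. The problem is to keep the exchange small without knowing in advance which servers will take part.

Li, Maddah-Ali and Avestimehr [2] addressed this problem with an MDS code followed by a repetition code. Zhang and Simeone [1] improved the resulting load by allowing more choices for the two code rates. In both analyses, the stragglers leave different rows with different numbers of copies. The rows are classified by this number and shuffled class by class, until a stopping rule signals that MDS decoding is possible. A similar classification appears in [4], which treats uncoded storage and general map functions.

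In this paper, the main result of [1] is proved without analyzing a placement damaged by stragglers. We use a code for which *every* set of $q$ servers holds, up to a change of basis, the ordinary placement for $q$ servers. This gives the load $N(1/j-1/q)$ at storage $j/q$, where $j\in\{1,\dots,q\}$ and $N$ is the number of columns of $\mathbf X$. One inequality then shows that the load in [1] is an average of these values.

The ingredients have precedents. The closest work concerns shared-link caching with offline users, a model due to Ma and Tuninetti [7]. In that model, Tuninetti removed the penalty for offline users, first for row-wise placements by a Reed–Solomon change of basis [8], and then for all points of the Yu–Maddah-Ali–Avestimehr scheme by Reed–Muller codes [9]. Proposition 1 below is the map-shuffle-reduce analogue of the latter result. No novelty is claimed for the principle, and the two placements may well be equivalent.

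Storing a multilinear map with one argument fixed is familiar from regenerating codes [10], [11] and from key predistribution [12]. The multicast step is the standard one of [3], [5], [6], and the averaging is memory sharing [5]. The contribution here is the resulting proof of the theorem of [1], along with the closed-form strengthening. No result from these papers is assumed.

Section II sets up the model and recalls the approach of [1]. Section III contains an example, the statements and their proofs. Section IV offers some final comments.

**Notation:** We write $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$. A $j$-set is a set with $j$ elements. The coefficient $\binom ab$ is zero unless $0\le b\le a$. Empty sums are zero and, as in [1], $0/0=0$.

## II. System Model and Background

### A. System Model

Let $\mathbb F=\mathbb F_{2^T}$, $\mathbf A\in\mathbb F^{m\times n}$ and $\mathbf X\in\mathbb F^{n\times N}$. Each of the $K$ servers stores at most $\mu m$ fixed linear combinations of the rows of $\mathbf A$, where $\mu\in[1/K,1]$.

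*Map phase:* Each server computes the IV $\mathbf{cX}$ for each of its stored rows $\mathbf c$. The phase ends once a set $\mathcal Q$ of $q$ servers has finished, which takes an average time $D(q)$. Any $q$-set $\mathcal Q\subseteq[K]$ may occur.

*Shuffling phase:* The columns of $\mathbf Y$ are divided among the servers in $\mathcal Q$. Each of these servers multicasts functions of its IVs to the others.

*Reduce phase:* Each server in $\mathcal Q$ recovers its columns from its IVs and the messages received.

*Performance criterion:* The communication load is the number of multicast field symbols divided by $m$. A load is *achievable*, at latency $D(q)$, if one storage design allows correct decoding with at most that load for every $\mathcal Q$.

As in the proofs of [1] and [2], we take $T$ sufficiently large, $N$ divisible by $q$, and $m$ divisible by a suitable fixed integer. Below, $2^T\ge K$ suffices and $n$ is arbitrary.

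### B. Background

The scheme of [1] encodes $\mathbf A$ with an $(r_1m,m)$ MDS code and places an equal batch of coded rows at each $r_2$-set of servers. The rates are required to satisfy

$$qr_1\in[q:K],\qquad r_2\in[\lfloor q\mu\rfloor:\lfloor K\mu\rfloor],\tag{1a}$$

$$r_1r_2\le K\mu,\tag{1b}$$

$$\binom K{r_2}-\binom{K-q}{r_2}\ge\frac1{r_1}\binom K{r_2}.\tag{1c}$$

Each server stores $r_1r_2m/K$ rows, so (1b) is the storage constraint. Exactly $\binom{K-q}{r_2}$ batches are held only by stragglers, so (1c) says that at least $m$ coded rows survive, which suffices for decoding. This is the feasibility statement [1, Prop. 1].

The main result [1, Prop. 2] is the achievable load restated as Proposition 2 below. Our proof uses a different code, in which $r_1$ and $r_2$ enter only as numbers satisfying (1).

## III. Achievability Based on a Change of Basis

In this section, each server is given a vector in $\mathbb F^q$, in such a way that any $q$ of the vectors form a basis. The matrix $\mathbf A$ is encoded as an object that can be read in any of these bases. We begin with an example, then state the results, and finally prove them.

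### A. Illustrative Example

Take $K=6$, $q=4$, $\mu=1/2$ and $N=12$, for which the loads in [2] and [1] are $4.2$ and $3.8$, respectively. Let $m=12$, and divide $\mathbf A$ into six blocks $\mathbf A_{12},\mathbf A_{13},\dots,\mathbf A_{34}$ of two rows each.

*Map phase:* Let $\mathbf v_1,\dots,\mathbf v_4$ be the unit vectors of $\mathbb F^4$, let $\mathbf v_5$ be their sum, and let $\mathbf v_6$ have distinct nonzero entries. Any four of these vectors form a basis. Define

$$\Phi(\mathbf u,\mathbf u')=\sum_{a<b}(u_au'_b+u_bu'_a)\mathbf A_{ab}.$$

The linear map $\Phi(\mathbf v_k,\cdot)$ vanishes at $\mathbf v_k$. Server $k$ can therefore store it using three blocks, which is half the size of $\mathbf A$. Any two servers $k$ and $l$ then share the value $\Phi(\mathbf v_k,\mathbf v_l)\mathbf X$. For instance, server 1 stores $\mathbf A_{12},\mathbf A_{13},\mathbf A_{14}$, and it shares $(\mathbf A_{12}+\mathbf A_{13}+\mathbf A_{14})\mathbf X$ with server 5.

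*Shuffling phase:* Assign three columns to each server in $\mathcal Q$. Within each triple in $\mathcal Q$, every server needs its own columns of the value shared by the other two, and it obtains one row from each of them. Each server multicasts the sum of the two rows it owes, and each receiver cancels the row it already knows.

*Reduce phase:* The six values indexed by the pairs in $\mathcal Q$ determine the bilinear map $\Phi(\cdot,\cdot)\mathbf X$, because $\mathcal Q$ indexes a basis. Each server thus recovers its columns of $\mathbf Y$.

There are four triples, each with three messages of three symbols, so the load is $36/12=3$.

### B. Main Result

The example extends to every storage fraction of the form $j/q$.

**Proposition 1.** *Let $1\le j\le q\le K$ be integers. Assume that $2^T\ge K$, that $q$ divides $N$, and that $j\binom qj$ divides $m$. With $mj/q$ rows stored at each server, one can achieve the load*

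$$\frac Nj\Big(1-\frac jq\Big).\tag{2}$$

Applying this to disjoint groups of rows gives the theorem of Zhang and Simeone.

**Proposition 2** ([1, Prop. 2])**.** *Let $\mu\in[1/K,1]$ and $q\in[\lceil1/\mu\rceil:K]$, and let $(r_1,r_2)$ satisfy (1). Set*

$$\rho=\frac{r_1r_2}K,\qquad s_{\max}=\min\{q-1,r_2\},\qquad B_j=r_1\frac{\binom{q-1}j\binom{K-q}{r_2-j}}{\binom K{r_2}},\tag{3}$$

*and let $s_q$ be the least positive integer $s$ with $\sum_{j=s}^{s_{\max}}B_j\le1-\rho$. Then the load*

$$L(q)=N\sum_{j=s_q}^{s_{\max}}\frac{B_j}j+\frac{N\delta}{s_q-1},\qquad\text{where}\quad\delta=1-\rho-\sum_{j=s_q}^{s_{\max}}B_j,\tag{4}$$

*is achievable. In particular, so is its minimum over all pairs satisfying (1).*

Both propositions are proved in Section III-C.

*Remark 1:* For $\mu$ and $q$ as in Proposition 2, put $t=\lfloor q\mu\rfloor$. If $\mu$ is rational, the same argument achieves

$$\bar L(q)=N\left(\frac{2t+1-q\mu}{t(t+1)}-\frac1q\right),\tag{5}$$

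and $\bar L(q)\le L(q)$ for every pair satisfying (1) (see the Appendix). When $q\mu$ is an integer, (5) equals $N(1-\mu)/(q\mu)$.

### C. General Scheme and Proofs of Propositions 1 and 2

Choose distinct $\alpha_1,\dots,\alpha_K\in\mathbb F$ and set $\mathbf v_k=(1,\alpha_k,\dots,\alpha_k^{q-1})$. By the Vandermonde determinant, any $q$ of these vectors form a basis of $\mathbb F^q$.

A $j$-linear map $\Phi$ on $\mathbb F^q$ is *alternating* if it vanishes whenever two arguments are equal. In characteristic two, the order of its arguments is immaterial. For a $j$-set $\mathcal U\subseteq[K]$, we may therefore write $\Phi(\mathcal U)$ for its value at $(\mathbf v_k)_{k\in\mathcal U}$. Expanding the arguments in the basis indexed by any $q$-set $\mathcal P$ gives

$$\Phi(\mathbf u_1,\dots,\mathbf u_j)=\sum_{\mathcal U\subseteq\mathcal P,\ |\mathcal U|=j}d_{\mathcal U}\,\Phi(\mathcal U),\tag{6}$$

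where $d_{\mathcal U}$ is the determinant formed by the $\mathcal U$-coordinates of $\mathbf u_1,\dots,\mathbf u_j$ in that basis. Conversely, (6) defines an alternating map with any prescribed values on the $j$-subsets of $\mathcal P$.

**Proof of Proposition 1.**

*Map phase:* Divide $\mathbf A$ into blocks $\mathbf A_{\mathcal U}$ of $b=m/\binom qj$ rows, indexed by the $j$-subsets of $[q]$. Let $\Phi$ be the alternating map with $\Phi(\mathcal U)=\mathbf A_{\mathcal U}$ on these subsets. By (6), all its values are linear combinations of the blocks.

Server $k$ fixes any $q$-set $\mathcal P_k$ containing $k$, and stores $\Phi(\mathcal U)$ for the $j$-sets with $k\in\mathcal U\subseteq\mathcal P_k$. This takes $b\binom{q-1}{j-1}=mj/q$ rows. Its IVs are the corresponding values of the alternating map $\Psi(\cdot)=\Phi(\cdot)\mathbf X$.

Apply (6) to $\Psi$ with $\mathcal P=\mathcal P_k$. If one argument is $\mathbf v_k$, then $d_{\mathcal U}=0$ unless $k\in\mathcal U$. Hence *server $k$ can compute $\Psi(\mathcal U)$ from its IVs for every $j$-set $\mathcal U\subseteq[K]$ containing $k$.*

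*Shuffling phase:* Assign $N/q$ columns to each $k\in\mathcal Q$, and let $\Psi_k$ consist of these columns of $\Psi$. For each $j$-set $\mathcal U\subseteq\mathcal Q\setminus\{k\}$, cut $\Psi_k(\mathcal U)$ into $j$ equal pieces $\Psi_k^i(\mathcal U)$, $i\in\mathcal U$. For each $(j+1)$-set $\mathcal S\subseteq\mathcal Q$, every server $i\in\mathcal S$ multicasts

$$\sum_{k\in\mathcal S\setminus\{i\}}\Psi_k^i(\mathcal S\setminus\{k\}).\tag{7}$$

The term indexed by $k$ is known to all servers in $\mathcal S\setminus\{k\}$. Thus server $i$ can form the sum, and each other server in $\mathcal S$ can extract its own term. There are $(j+1)\binom q{j+1}=(q-j)\binom qj$ messages of $bN/(qj)$ symbols each, which gives the load (2).

*Reduce phase:* Server $k$ now knows $\Psi_k$ on all $j$-subsets of $\mathcal Q$. By (6) with $\mathcal P=\mathcal Q$, it obtains the values on the $j$-subsets of $[q]$. These are its columns of the blocks $\mathbf A_{\mathcal U}\mathbf X$ of $\mathbf Y$. ∎

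**Proof of Proposition 2.**

Put $p_j=r_1\binom qj\binom{K-q}{r_2-j}/\binom K{r_2}$, so that $B_j=(1-j/q)p_j$. The ratio $p_j/r_1$ is the probability that a uniformly random $r_2$-subset of $[K]$ meets $[q]$ in $j$ elements. This intersection has mean size $qr_2/K$, and by (1c) it is nonempty with probability at least $1/r_1$. Hence

$$\sum_{j=1}^q\frac jq\,p_j=\rho,\qquad\sum_{j=1}^{s_{\max}}B_j=\sum_{j=1}^qp_j-\rho\ge1-\rho.\tag{8}$$

If $s_q=1$, then (8) gives $\delta=0$. Otherwise $0\le\delta<B_{s_q-1}$ by the minimality of $s_q$. So (4) has the form

$$L(q)=N\sum_{j=1}^{q-1}\frac{\beta_j}j,\qquad0\le\beta_j\le B_j,\qquad\sum_{j=1}^{q-1}\beta_j=1-\rho.\tag{9}$$

The rational numbers $w_j=\beta_j/(1-j/q)$ satisfy $0\le w_j\le p_j$. Therefore

$$\sum_{j=1}^{q-1}w_j=\sum_{j=1}^{q-1}\beta_j+\sum_{j=1}^{q-1}\frac jq\,w_j\le(1-\rho)+\rho=1.\tag{10}$$

For suitably divisible $m$, we can thus choose disjoint groups of $w_jm$ rows of $\mathbf A$, for $j\in[q-1]$. Apply Proposition 1 with parameter $j$ to group $j$, and store all remaining rows at every server. Each server stores $m-\sum_jw_jm(1-j/q)=\rho m$ rows, which is at most $\mu m$ by (1b). The load is $\sum_jw_j(N/j)(1-j/q)=N\sum_j\beta_j/j=L(q)$. ∎

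## IV. Concluding Remarks

The load of Zhang and Simeone is an average of straggler-free loads, each of which remains achievable with stragglers after a change of basis. The proof keeps the standard multicast step (7). The expansion (6) replaces the concatenated code, the classification of rows by surviving copies, and the greedy shuffle with its partial last phase. The coefficients $B_j$ and the threshold $s_q$ are needed only to match the expression in [1], and they play no part in achieving (5).

The model counts only the products with $\mathbf X$ toward the latency. The local linear combinations used here are therefore not charged, just as MDS decoding is not charged in [1]. No claim is made that (5) is optimal.

## Appendix

We prove the claims of Remark 1. Let $\theta=q\mu-t$, which is rational and vanishes if $t=q$. Apply Proposition 1 with $j=t$ to a fraction $1-\theta$ of the rows, and with $j=t+1$ to the remaining rows, if any. The storage fraction is $\mu$, and the load is $N\big(\frac{1-\theta}t+\frac\theta{t+1}-\frac1q\big)=\bar L(q)$.

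For the comparison, complete the weights in (10) by setting $w_q=1-\sum_{j<q}w_j\ge0$. By (9), we have $\sum_{j=1}^qjw_j=q\rho\le q\mu$. Every positive integer $j$ satisfies $(j-t)(j-t-1)\ge0$, or equivalently $1/j\ge(2t+1-j)/(t(t+1))$. Averaging with the weights $w_j$ gives

$$\frac{L(q)}N+\frac1q=\sum_{j=1}^q\frac{w_j}j\ge\frac{2t+1-q\mu}{t(t+1)}=\frac{\bar L(q)}N+\frac1q.$$

The inequality can be strict even after minimizing over $(r_1,r_2)$. In Section III-A, the pairs satisfying (1) are $(1,3)$, $(3/2,2)$ and $(5/4,2)$. Their loads are $3.8$, $4.2$ and $5.5$, whereas $\bar L(4)=3$.
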